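\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}

\title{Representation-Independent First-Order Algorithms\\ for Linear Matrix Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
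Dang and Lan solve a Linear Matrix Inequality (LMI) to accuracy $\epsilon$ in $O(M\mu\log(1/\epsilon))$ first-order iterations, where $M$ is a norm of the data and $\mu$ is an error bound constant. Rewriting the LMI can make $M\mu$ arbitrarily large without changing its solutions. We replace $M\mu$ by a number $\kappa\le M\mu$ which, up to a logarithmic factor, is determined by the feasible set alone. A randomized parameter-free method finds an exact solution in $\tilde O(\kappa)$ iterations of the same cost as theirs, with no dependence on $M$, $\mu$ or $\epsilon$. A variant with more memory applies the linear operator and its adjoint only $\tilde O(\kappa^{4/5})$ times. We also show that deterministic methods need $\Omega(\kappa^2)$ such applications in the worst case.
\end{abstract}

\section{Introduction}

Linear Matrix Inequalities $\cA x-B\preceq0$, with $m$ variables and matrices of order $n$, are the feasibility problems of Semi-definite Programming and a basic tool in control theory \cite{BEFB}. Large instances call for first-order methods, which use $\cA$ only by applying it and its adjoint. Dang and Lan \cite{DL} assume that $\cA d\succeq I$ for some $d$ with $\|d\|\le\mu$. Their main result \cite[Theorem 10]{DL} is a parameter-free bundle-level method that needs $O(M\mu\log(1/\epsilon))$ iterations on a smooth formulation of the LMI, and $O(M^2\mu^2\log(1/\epsilon))$ on a non-smooth one. Here $M^2$ is the sum of the squared norms of the coefficient matrices, in the Frobenius norm for the smooth formulation.

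Later work extends parameter-free linear convergence to general growth and smoothness conditions \cite{RG,DLL,JTZ}. Smoothing \cite{Nes07} or the prox-method \cite{Nem04}, applied to the search for $d$, gives an exact solution in $O(\mu\sqrt{\ln 2n}\max_{\|u\|\le1}\|\cA u\|)$ iterations. All these bounds depend on how the LMI is written. The inequality $Q^T(\cA x-B)Q\preceq0$ has the same solutions for every invertible $Q$, while the bounds can grow without limit.

For linear inequalities one removes this defect by normalizing the rows. The complexity is then governed by the width $\rho$ of the feasible cone, that is, the largest radius of an inscribed ball centered at a unit vector. It is $\tilde O(\rho^{-1})$ for the smooth perceptron \cite{SP}, and $\tilde O(\rho^{-2/3})$ matrix-vector products for the method of Karmarkar, O'Carroll and Sidford \cite{KOS}; see \cite{KS,WF} for lower bounds. An LMI has no rows to normalize. The only dimension-free geometric bound that we know for LMIs is the $\rho^{-2}$ bound of the conic perceptron, see Belloni, Freund and Vempala \cite{BFV}. Rescaling and cutting-plane methods \cite{BFV,PS,DVZ,LSW} have iteration bounds with polynomial factors in the dimension. Renegar \cite{Ren} proves accelerated geometric bounds by scaling with a well-centered interior point, but that point must be given. The gap between data-dependent and geometric condition measures is studied in \cite{EF}.

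We obtain an accelerated geometric bound without a given interior point. Our condition number $\kappa$ is at most the value of $M\mu$ for the best choice of $Q$, and it equals $1/\rho$ for linear inequalities. Theorem~\ref{main} gives an exact solution in $\tilde O(\kappa)$ ordinary first-order iterations, or with $\tilde O(\kappa^{4/5})$ applications of $\cA$ and $\cA^*$. The notation $\tilde O$ in our bounds hides only powers of $\ln(n\kappa)$. Theorem~\ref{lower} shows that no deterministic method, including those of \cite{DL,Nes07,Nem04}, has a bound better than $\kappa^2$ in these terms.

Section 2 defines $\kappa$, and Section 3 treats LMIs that are already well scaled. Section 4 contains the method, the main theorem and its proof. Deterministic methods are studied in Section 5, and Section 6 discusses the limits of the results.

\section{The problem of interest}

Let $A_1,\dots,A_m$ and $B$ belong to the space $\cS^n$ of symmetric matrices, and let $\cA x=\sum_ix_iA_i$. We seek a point of
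\[
X^*=\{x\in\R^m:\ \cA x-B\preceq0\}.
\]
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms, and $|X|=(X^2)^{1/2}$. The letters $g,g_j$ denote independent standard Gaussian vectors in $\R^m$. A \emph{call} returns $\cA z$ and $\cA^*Y$ for one chosen pair $(z,Y)\in\R^m\times\cS^n$. Arithmetic is exact, and an eigendecomposition of order $n$ counts as $O(n^3)$ operations. All implied constants are absolute. Our assumption is the one made in \cite{DL}.

\begin{assumption}\label{ass}
There is a $d\in\R^m$ with $\cA d\succ0$.
\end{assumption}

Put $\mu=\min\{\|d\|:\cA d\succeq I\}$ and $M=(\sum_i\|A_i\|^2)^{1/2}$; Frobenius norms would only increase $M$. It suffices to find any $z$ with $Z=\cA z\succ0$, because then
\begin{equation}\label{recover}
x=-\bigl(1+\|Z^{-1/2}BZ^{-1/2}\|\bigr)z\qquad\text{satisfies}\qquad \cA x-B\prec0 .
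\end{equation}

Let $\nu(\cA)=\|\sum_iA_i^2\|^{1/2}$. This is the spectral norm of the block row $(A_1,\dots,A_m)$, so it is a norm, and $\nu(\cA)\le M$. We call $\cA$ \emph{normalized} if $\nu(\cA)\le1$. The sum $\sum_iA_i^2$ does not depend on the orthonormal basis of $\R^m$. Hence a normalized operator satisfies
\begin{equation}\label{bessel}
\sum_t(\cA u_t)^2\preceq I\qquad\text{for all orthonormal }u_1,u_2,\dots
\end{equation}
For $S\succ0$ let $\cA_Sz=S^{-1/2}(\cA z)S^{-1/2}$. Let $\Phi(Y)=\sum_iA_iYA_i$, the map familiar from operator scaling \cite{Gur}, and let $\Phi_S$ be the same map for $\cA_S$. Define
\[
\cD=\{S\succ0:\ \Phi(S^{-1})\preceq S\}=\{S\succ0:\ \cA_S\text{ is normalized}\},
\qquad
\kappa=\min\{\|z\|:\ \cA z\in\cD\}.
\]
If $S\in\cD$ and $S'\succeq S$, then $S'\in\cD$. By \eqref{bessel},
\begin{equation}\label{dominate}
\pm\cA z\preceq\|z\|\,S\qquad\text{for all }S\in\cD,\ z\in\R^m .
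\end{equation}
In particular $S\succeq I/\mu$ on $\cD$, so $\cD$ is closed. It contains large multiples of $\cA d$, so the minimum defining $\kappa$ is attained at some $z^*$. By \eqref{dominate}, $\kappa\ge1$.

The cone $\cK=\{z:\cA z\succeq0\}$ is the negative of the recession cone of $X^*$. Therefore
\[
\chi=\inf\{\|z\|:\ \Prob(z+g\in\cK)\ge3/4\}
\]
depends only on $X^*$. To compare it with $\kappa$ we use the following bound \cite[Theorem 4.1.1]{Tropp}. If $X=\sum_j\gamma_jX_j$ with $X_j\in\cS^n$ and independent standard Gaussian or Rademacher $\gamma_j$, and $v=\|\sum_jX_j^2\|$, then
\begin{equation}\label{series}
\E\|X\|\le\sqrt{2v\ln 2n},\qquad \Prob(\|X\|\ge t)\le2n\,e^{-t^2/(2v)} .
\end{equation}

\begin{lemma}\label{cond}
a) Replacing every $A_i$ by $Q^TA_iQ$, with $Q$ invertible, does not change $\kappa$. Moreover, $\kappa$ is the minimum of $\nu\mu$ over all these representations. In particular $\kappa\le M\mu$.

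b) We have $\chi/\sqrt{2\ln 8n}\le\kappa\le4\chi$.

c) The width $\rho$ of $\cK$ satisfies $1/\rho\le\kappa$, with equality if all $A_i$ are diagonal.
\end{lemma}

\begin{proof}
a) The substitution replaces $\cD$ by $Q^T\cD Q$, which gives the invariance. If $\cA d\succeq I$, then $\cA(\nu d)\succeq\nu I\in\cD$, so $\kappa\le\nu\mu$. For $Q=(\cA z^*)^{-1/2}$ we have $\nu\le1$ and $\mu\le\kappa$.

b) The first inequality follows from \eqref{series}, applied to $\cA_Sg$ with $S=\cA z^*$. For the second, let $\Prob(z+g\in\cK)\ge3/4$ and $Z=\cA z$. With probability at least $1/2$ we have $\pm\cA g\preceq Z$, so $Z\succeq0$. If $Zv=0$, then $v^T(\cA g)v=0$ with positive probability. Then $v^TA_iv=0$ for all $i$, and $v=0$ by Assumption~\ref{ass}. Thus $Z\succ0$ and $\Prob(\|\cA_Zg\|\le1)\ge1/2$. For a unit vector $v$, let $\Sigma$ be the covariance of the Gaussian vector $\xi=(\cA_Zg)v$. Then
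\[
\tfrac12e^{-1/2}\le\E e^{-\|\xi\|^2/2}=\det(I+\Sigma)^{-1/2}\le(1+\tr\Sigma)^{-1/2}.
\]
So $v^T\Phi_Z(I)v=\tr\Sigma\le16$ for every such $v$, that is, $4Z\in\cD$.

c) By \eqref{dominate}, $\cK$ contains the unit ball around $z^*$. If $\cA z=\diag(a_j^Tz)$, then $\cA z\in\cD$ means $a_j^Tz\ge\|a_j\|$ for all $j$. This says exactly that $\cK$ contains the unit ball around $z$.
\end{proof}

For example, let $\cA z=U^T\diag(z_1,\tau z_2)U$ with $U$ orthogonal and $\tau>0$. Then $M\mu\ge1/\tau$, while $\kappa=\sqrt2$.

\section{A smooth formulation for normalized LMIs}\label{sec:inner}

This section supplies the subroutine of our method. Let $\cB:\R^m\to\cS^N$ be normalized, and let $H\in\cS^N$ and $R\ge1$ be known. We consider the LMI $\cB y+H\succeq0$.

The function $\psi(X)=\ln\tr e^X$ is convex, has gradient $\nabla\psi(X)=e^X/\tr e^X$, and satisfies \cite{Nes07}
\begin{equation}\label{psi}
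\psi(X+X')\le\psi(X)+\ip{\nabla\psi(X)}{X'}+\tfrac12\|X'\|^2 .
\end{equation}
Append a zero row and column to $\cB$ and $H$, put $\eta=1/(4\ln(N+1))$, and define
\[
f(y)=\eta\,\psi\bigl(-(\cB y+H)/\eta\bigr)+\frac{\|y\|^2}{4R^2}.
\]
We minimize $f$ in one of two ways, starting from $y_0=0$.

\medskip
\noindent{\bf The gradient algorithm:} Run Nesterov's accelerated gradient method \cite{Nes04}.

\medskip
\noindent{\bf The subspace algorithm:} Let $y_t$ minimize $f$ over $U_t=\mathrm{span}\{\nabla f(y_s):s<t\}$.

\medskip
The second scheme goes back to Nemirovski and Yudin \cite{NY}. It stores the images of a basis of $U_t$ under $\cB$, so the minimization needs no further access to $\cB$. A step of either algorithm therefore applies $\cB$ and $\cB^*$ once each.

Part a) below is standard. The exponent $2/3$ in part b), and the idea of charging slow steps to what they reveal about the operator, come from the diagonal case in \cite{KOS}. We give a direct proof of the form we need.

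\begin{lemma}\label{inner}
Suppose that $\cB y^*+H\succeq0$ for some $y^*$ with $\|y^*\|\le R$. Then $\|y_t\|\le2R$ and $\cB y_t+H\succeq-I$ after a number of steps that depends only on $R$ and $N$, and is

a) $O(R\sqrt{\ln 2N})$ for the gradient algorithm;

b) $O(R^{2/3}\ln^{7/3}(2NR))$ for the subspace algorithm.
\end{lemma}

\begin{proof}
The first term of $f$ is $1$-Lipschitz, and it exceeds $\max\{0,-\lambda_{\min}(\cB y+H)\}$ by an amount in $[0,1/4]$. Hence it suffices to reach $f(y_t)\le1$. Also $0\le f^*:=\min f\le1/2$ and $f(0)\le R+1/4$, and the minimizer $\bar y$ has norm at most $2R$.

a) By \eqref{psi}, $\nabla f$ is $(\eta^{-1}+1)$-Lipschitz. So $f(y_t)-f^*=O(R^2/(\eta t^2))$.

b) Let $h_t=\nabla f(y_t)$, which we may assume nonzero. Since $h_t\perp U_t$, the vectors $u_t=h_t/\|h_t\|$ are orthonormal. Put
\[
W_t=\cB u_t,\qquad Y_t=\nabla\psi\bigl(-(\cB y_t+H)/\eta\bigr),\qquad V_t=Y_t^{1/2}.
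\]
We have $h_t=-\cB^*Y_t+y_t/(2R^2)$, and $u_t$ is orthogonal to $h_{t-1}$, $y_{t-1}$ and $y_t$. Therefore
\begin{equation}\label{grad}
\|h_t\|=\ip{W_t}{Y_{t-1}-Y_t}\le\|V_t-V_{t-1}\|_F\bigl(\|W_tV_t\|_F+\|W_tV_{t-1}\|_F\bigr).
\end{equation}
For $s<t$ we have $\ip{h_t}{y_s-y_t}=0$, so $f(y_s)-f(y_t)$ is a Bregman divergence of $f$. Dropping its quadratic part gives
\begin{equation}\label{hell}
f(y_s)-f(y_t)\ge\eta\tr Y_t(\ln Y_t-\ln Y_s)\ge\eta\|V_t-V_s\|_F^2 .
\end{equation}
The last step follows from $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ by expanding in the two eigenbases.

Fix $s$ with $\Delta=f(y_s)-f^*>1/2$, so that $\Delta/\eta\ge1$. Let $T=2^p$, and let the sums below run over $s<t\le s+T$. We use the dyadic decomposition of Rademacher and Menshov. Write $V_t=V_s+\sum_{l=0}^pD_{l,t}$, where $D_{l,t}$ is zero or the increment of $V$ over a dyadic subinterval of $[s,s+T]$ of length $2^l$.

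By \eqref{bessel}, $\sum_t\|W_tX\|_F^2\le\|X\|_F^2$ for each fixed matrix $X$. By \eqref{hell}, the squared norms of the increments of one level sum to at most $\Delta/\eta$. Thus $\sum_t\|W_tD_{l,t}\|_F^2\le\Delta/\eta$ for each $l$, and
\[
\Bigl(\sum_t\|W_tV_t\|_F^2\Bigr)^{1/2}\le1+(p+1)\sqrt{\Delta/\eta}\le(p+2)\sqrt{\Delta/\eta}.
\]
The same holds with $V_{t-1}$ in place of $V_t$. Now \eqref{grad}, \eqref{hell} and the Cauchy--Schwarz inequality give $\sum_t\|h_t\|\le2(p+2)\Delta/\eta$.

By convexity, $\Delta':=f(y_{s+T})-f^*\le\ip{h_t}{y_t-\bar y}\le\|h_t\|\,|\ip{u_t}{\bar y}|$ for every $t$ in the range. Raising this to the power $2/3$, summing, and using H\"older's inequality, we get
\[
T^{3/2}\Delta'\le\|\bar y\|\sum_t\|h_t\|\le4R(p+2)\Delta/\eta .
\]
So $\Delta'\le\Delta/2$ for some $T=O(R^{2/3}\ln^{4/3}(2NR))$, and $O(\ln 2R)$ such halvings suffice.
\end{proof}

\section{A uniformly fast algorithm for all representations}

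Lemma~\ref{inner} would solve the problem with $R=O(\kappa)$ if we could scale by $\cA z^*$. Finding this matrix, however, is at least as hard as the problem itself. We therefore maintain a matrix
\begin{equation}\label{invariant}
S_j=2^{-j}S_0+\cA z_j\in\cD ,
\end{equation}
and use it as the scaling for computing $S_{j+1}$. As in \cite{DL}, each phase halves a gap. Here the gap is the term $2^{-j}S_0$.

\subsection{The self-scaling algorithm}

Fix $\delta=1/48$ and $q=\lceil5\delta^{-2}\ln 2n\rceil$. Given $S\succ0$ and $L\ge1$, write
\[
Z(y)=\cA_Sy,\qquad F(y)=\bigl(I+Z(y)/L\bigr)^{-1},\qquad E(y)=\bigl(I+LZ(y)\bigr)^{-1},
\]
\[
\Psi(y)=\Phi_S(F(y))+E(y).
\]
A phase looks for a $y$ with $\Psi(y)\preceq\frac76I$, using matrix multiplicative weights \cite{AK}. Evaluating $\Phi_S$ from its definition would take $m$ calls. We use instead a \emph{sample map}
\[
\hat\Phi(X)=\frac1k\sum_{j=1}^kG_jXG_j,\qquad G_j=\cA_Sg_j ,
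\]
with new Gaussian vectors at every evaluation.

\medskip
\noindent{\bf The self-scaling gap reduction procedure:}

\noindent{\bf Input:} $S\succ0$, numbers $K\ge L\ge1$, and a sample size $k$.

\noindent{\bf Output:} $y^+\in\R^m$.

\noindent{\bf Initialize:} Set $t=1$.

\begin{enumerate}
\item[1)] Compute $P_t=\nabla\psi\bigl(\frac\delta5\sum_{s<t}\hat\Psi_s\bigr)$, $\Sigma_t=\hat\Phi(P_t)$ and $\xi_t=(\vect\Sigma_t^{1/2},\vect P_t^{1/2})\in\R^{2n^2}$.
\item[2)] Let $D(y)=\diag\bigl(I_n\otimes(I+Z(y)/L),\ I_n\otimes(I+LZ(y))\bigr)$ and
\[
\cL_t(y)=\diag\Bigl(D(y)-\frac{\xi_t\xi_t^T}{1+\delta},\ LZ(y)\Bigr).
\]
Apply an algorithm of Section~\ref{sec:inner} to $\cL_t(y)/\delta\succeq0$, in the variable $Ly/\delta$ and with $R=LK/\delta$, for the number of steps given by Lemma~\ref{inner}. Let $y_t$ be the resulting value of $y$. Abort unless $LZ(y_t)\succeq-\delta I$.
\item[3)] Compute $\hat\Psi_t=\hat\Phi(F(y_t))+E(y_t)$.
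\item[4)] If $t=q$, return $y^+=\frac{3L}{q}\sum_{s=1}^qy_s$. Otherwise increase $t$ and repeat from Step 1.
\end{enumerate}

The number $K$ is a guess for $\kappa$. A larger $L$ reduces the sample size and makes Step 2 harder. The \emph{gradient version} of the method uses the gradient algorithm and $L=1$. The \emph{subspace version} uses the subspace algorithm and $L=K^{1/5}$. Below, $C_1$ and $C_2$ are the absolute constants of Lemmas~\ref{start} and~\ref{sample}.

\medskip
\noindent{\bf The self-scaling method:}

\noindent{\bf Initialize:} Set $K=1$.

\begin{enumerate}
\item[1)] Set $J=\lceil\log_2(40C_1^2n^9K^3)\rceil$ and $k=\bigl\lceil C_2\bigl(\frac{2K}{L}\sqrt{\ln 2n}+\ln^3 2n\bigr)\ln^2(20Jq)\bigr\rceil$.
\item[2)] Draw $g$, and set $S_0=C_1n^4K\,|\cA g|$ and $z_0=0$.
\item[3)] For $j=1,\dots,J$, run the gap reduction procedure with $S=S_{j-1}$, and set
\[
S_j=\tfrac12S_{j-1}+\cA y^+,\qquad z_j=\tfrac12z_{j-1}+y^+ .
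\]
If the procedure aborts, go to Step 5.
\item[4)] If $\cA z_J\succ0$, stop and return the point \eqref{recover} for $z=z_J$.
\item[5)] Double $K$ and repeat from Step 1.
\end{enumerate}

The method is well defined. Indeed $\det\cA g$ is a nonzero polynomial in $g$, so $S_0\succ0$ almost surely, and the test in the procedure gives $S_j\succeq(\frac12-3\delta)S_{j-1}$. We call one pass through these steps a \emph{trial}. Our main result is the following.

\begin{theorem}\label{main}
Suppose that Assumption~\ref{ass} holds, and let $\ell=\ln(3n\kappa)$. The self-scaling method stops almost surely, and its output satisfies $\cA x-B\prec0$. Moreover:

1) The expected number of calls of the gradient version is
\[
O(\kappa\,\ell^3+\ell^7).
\]
It performs $O(m+n^3)$ further operations per call and stores $O(m+n^2)$ numbers.

2) The expected number of calls of the subspace version is
\[
O(\kappa^{4/5}\ell^5+\ell^7).
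\]
\end{theorem}

An iteration of \cite{DL} on the smooth formulation projects onto the semidefinite cone, so its cost has the same order as the cost per call in part 1. By Lemma~\ref{cond}, both bounds remain true with $\kappa$ replaced by $4\chi$, or by the value of $M\mu$ for the best choice of $Q$. Assumption~\ref{ass} forces $X^*$ to be unbounded, but it can be relaxed.

\begin{corollary}
Suppose only that $\cA\bar x-B\prec0$ for some $\bar x$. Then a strictly feasible point can be found within the bounds of Theorem~\ref{main}, with $\kappa$ replaced by four times the number $\chi$ of the closed cone generated by $X^*\times\{1\}$.
\end{corollary}

\begin{proof}
The operator $(x,t)\mapsto\diag(tB-\cA x,\,t)$ satisfies Assumption~\ref{ass}, and its cone $\cK$ is the stated one. The method finds $(x,t)$ at which this operator is positive definite, and then $x/t$ is strictly feasible.
\end{proof}

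\subsection{Convergence analysis for the self-scaling method}

We first show that one random matrix from the range of $\cA$ is a good scaling up to polynomial factors, however badly the LMI is written. This is why $M\mu$ does not appear in Theorem~\ref{main} even inside a logarithm. The change of variables in the proof is Wegner's spectral averaging \cite{Weg}.

\begin{lemma}\label{start}
There is an absolute constant $C_1\ge1$ such that, for $K\ge\kappa$, with probability at least $0.85$,
\[
\cA z^*\preceq S_0\preceq20\,C_1^2n^9K^2\,\cA z^* .
\]
\end{lemma}

\begin{proof}
Let $Z=\cA z^*$ and $G=\cA g$. Condition on the component of $g$ orthogonal to $z^*$. Then $G=G_0+\gamma Z/\kappa$, with $G_0$ fixed and $\gamma$ standard Gaussian. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $G$.

For every $a\in\mathbb C$,
\[
\Bigl|\ln\frac{|\gamma-a|}{1+|a|}\Bigr|\le\ln(1+|\gamma|)+\ln\Bigl(1+\frac1{|\gamma-\mathrm{Re}\,a|}\Bigr),
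\]
and the expectation of the right side is bounded uniformly in $a$. By factoring, every nonzero polynomial $\pi$ of degree at most $2n$ therefore has a constant $c$ with $\E\bigl|\ln|\pi(\gamma)|-c\bigr|=O(n)$.

The sum $\pi_i(\gamma)$ of the squared $i\times i$ minors of $G$ is such a polynomial. It is the $i$-th elementary symmetric function of $\sigma_1^2,\dots,\sigma_n^2$, so
\[
(\sigma_1\cdots\sigma_i)^2\le\pi_i\le2^n(\sigma_1\cdots\sigma_i)^2 .
\]
Taking the ratios $\pi_i/\pi_{i-1}$, with $\pi_0=1$, we find constants $c_i$ with $\E|\ln\sigma_i-c_i|=O(n)$. Let $\Omega$ be the union of intervals of suitable length $O(n^2)$ around the $c_i$. Its measure is $|\Omega|=O(n^3)$. By Markov's inequality it contains all $\ln\sigma_i$ with probability at least $0.95$.

By Rellich's theorem, the eigenvalues $\lambda_i(\gamma)$ of $G$ and orthonormal eigenvectors $v_i(\gamma)$ can be chosen analytic in $\gamma$. Then $\lambda_i'=v_i^TZv_i/\kappa>0$, and so $\tr(Z|G|^{-1})=\kappa\sum_i\lambda_i'/|\lambda_i|$. The density of $\gamma$ is at most $1$. Substituting $t=\lambda_i(\gamma)$ gives
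\[
\E\sum_i\frac{\lambda_i'}{|\lambda_i|}\,\mathbf 1\{\ln|\lambda_i|\in\Omega\}
\le n\int_\R\mathbf 1\{\ln|t|\in\Omega\}\frac{dt}{|t|}=2n|\Omega|=O(n^4).
\]
Hence $\tr(Z|G|^{-1})\le C_1n^4\kappa$ with probability at least $0.9$. This implies $Z\preceq S_0$.

Without conditioning, $\E\tr(Z^{-1}GZ^{-1}G)=\tr(Z^{-1}\Phi(Z^{-1}))\le n$. So $GZ^{-1}G\preceq20nZ$ with probability at least $0.95$. On both events, the identity $|G|=G|G|^{-1}G$ gives
\[
S_0=(C_1n^4K)^2\,GS_0^{-1}G\preceq(C_1n^4K)^2\,GZ^{-1}G\preceq20C_1^2n^9K^2Z. \qedhere
\]
\end{proof}

The next lemma shows that the target of a phase is attainable, and that reaching it preserves \eqref{invariant}. Part a) is an instance of Ando's inequality for parallel sums \cite{Ando}.

\begin{lemma}\label{target}
Let $S\in\cD$ and $L\ge1$.

a) We have $Z(z^*)\succ0$ and $\Psi(z^*)\preceq I$.

b) If $LZ(y)\succeq-\delta I$ and $\Psi(y)\preceq\frac76I$, then $\frac12S+3L\cA y\in\cD$.
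\end{lemma}

\begin{proof}
a) Let $Z=Z(z^*)\succ0$. We know that $\Phi_S(I)\preceq I$ and $\Phi_S(Z^{-1})\preceq Z$. For $X_1,X_2\succ0$ and all vectors $w_1,w_2$,
\[
(w_1+w_2)^T(X_1+X_2)^{-1}(w_1+w_2)\le w_1^TX_1^{-1}w_1+w_2^TX_2^{-1}w_2,
\]
because $w^TX^{-1}w=\max_u(2u^Tw-u^TXu)$. Take $X_1=I$ and $X_2=Z/L$. Given $v=v_1+v_2$, let $w_1,w_2$ be the images of $v_1,v_2$ under the $i$-th coefficient matrix of $\cA_S$, and sum over $i$. We obtain
\[
v^T\Phi_S(F(z^*))v\le\|v_1\|^2+Lv_2^TZv_2 .
\]
For $v_2=E(z^*)v$ the right side equals $v^T(I-E(z^*))v$.

b) Let $Z=Z(y)$ and $S'=\frac12I+3LZ$. Since $I-(I+LZ)^{-1}\preceq LZ$, the hypothesis gives $\Phi_S(F(y))\preceq\frac16I+LZ$. For $t\ge-\delta$ we have $\frac12+3t\ge\frac13(1+t/L^2)>0$, so $S'\succeq\frac13F(y)^{-1}\succ0$. Thus $\Phi_S(S'^{-1})\preceq3\Phi_S(F(y))\preceq S'$. This says that $S^{1/2}S'S^{1/2}\in\cD$.
\end{proof}

The point $y_t$ depends on the sample that defines $\Sigma_t$, so the sampling error must be small uniformly in $y$. Over a ball of radius $r$, a plain union bound would require about $r^2$ samples, and all acceleration would be lost. We show that about $r$ samples are enough. Two standard facts are used.

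\begin{itemize}
\item \emph{Dual Sudakov inequality} \cite[Section 3.3]{LT}. For a seminorm $p$ on $\R^m$, the Euclidean ball of radius $r$ can be covered by $\exp(O((r\,\E p(g)/\tau)^2))$ sets of $p$-diameter at most $\tau$.
\item \emph{Tails of Gaussian chaos} \cite[Section 3.2]{dlPG}. Let $X$ be a seminorm of a centered quadratic form in Gaussian variables, with vector coefficients. Then $(\E X^t)^{1/t}=O(t\,\E X)$ for $t\ge1$. Hence $X=O(\ln(1/\omega)\,\E X)$ with probability at least $1-\omega$, for $0<\omega\le1/e$.
\end{itemize}

\begin{lemma}\label{sample}
There is an absolute constant $C_2$ with the following property. Let $S\in\cD$, $r\ge1$, $0<\omega\le1/e$ and $k\ge C_2(r\sqrt{\ln 2n}+\ln^3 2n)\ln^2(1/\omega)$. Then each of the following holds with probability at least $1-\omega$.

a) For a fixed $F\in\cS^n$ with $\|F\|\le2$, we have $\|\hat\Phi(F)-\Phi_S(F)\|\le\delta$.

b) For a fixed $P\succeq0$ of trace one, we have $|\ip{\hat\Phi(P)-\Phi_S(P)}{F}|\le\delta$ for all $F$ in
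\[
\cF=\{(I+\cA_Sy)^{-1}:\ \|y\|\le r,\ \cA_Sy\succeq-\tfrac12I\}.
\]
\end{lemma}

\begin{proof}
a) By \eqref{series}, $\E\|G_j\|^4=O(\ln^2 2n)$. Symmetrization and \eqref{series} give
\[
\E\|\hat\Phi(F)-\Phi_S(F)\|\le\frac2k\sqrt{2\ln 2n}\,\bigl(4k\,\E\|G_1\|^4\bigr)^{1/2}=O\bigl(k^{-1/2}\ln^{3/2}2n\bigr).
\]
The tail bound for chaos completes the proof of a).

b) The members of $\cF$ have norm at most $2$, and those given by $y$ and $y'$ differ in norm by at most $4\|\cA_S(y-y')\|$. By the dual Sudakov inequality and \eqref{series}, $\cF$ contains a $\delta/4$-net of size $\exp(O(r^2\ln 2n))$. Add $I$ to this net and call the result $\cF_0$. Choose a positive integer $s=O(r\sqrt{\ln 2n})$ with $\ln(2|\cF_0|)\le s^2$, and let
\[
X=\max_{F\in\cF_0}|\ip{\hat\Phi(P)-\Phi_S(P)}{F}| .
\]
Both $\hat\Phi(P)$ and $\Phi_S(P)$ are positive semidefinite, with traces at most $1+X$ and $1$. So the supremum over $\cF$ is at most $X+\frac\delta4(2+X)$, which is at most $\delta$ if $X\le\delta/4$. By the tail bound for chaos, it suffices to prove
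\begin{equation}\label{mean}
\E X\le16\sqrt{s/k}.
\end{equation}

Since $X$ is convex in $P$, we may assume that $P=vv^T$. The vectors $w_j=G_jv$ are independent and Gaussian, with a covariance $\Sigma$ of trace at most $1$. Let $w_j'$ be independent copies, and put $a_j=(w_j+w_j')/\sqrt2$ and $b_j=(w_j-w_j')/\sqrt2$. These vectors are again independent with law $N(0,\Sigma)$. By Jensen's inequality,
\[
\E X\le\frac1k\,\E\max_{F\in\cF_0}\Bigl|\sum_j(w_j^TFw_j-w_j'^TFw_j')\Bigr|=\frac2k\,\E\max_{F\in\cF_0}\Bigl|\sum_ja_j^TFb_j\Bigr| .
\]
Let $\Pi$ project onto the leading $\min\{s,n\}$ eigenvectors of $\Sigma$, and let $\Pi'=I-\Pi$. Then $\|\Pi'\Sigma\|\le1/s$. Split
\[
\sum_ja_j^TFb_j=\sum_j(\Pi a_j)^TF\Pi b_j+\sum_j(\Pi'a_j)^TFb_j+\sum_j(\Pi a_j)^TF\Pi'b_j .
\]
The matrix $\Gamma=\sum_j\Pi a_j(\Pi b_j)^T$ has rank at most $s$, and $\E\|\Gamma\|_F^2\le k$. For every $F$, the first sum is at most $2\|\Gamma\|_1\le2\sqrt s\,\|\Gamma\|_F$ in absolute value. It therefore contributes at most $2\sqrt{sk}$.

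Given the $b_j$, the second sum is a centered Gaussian variable of variance at most $\frac4s\sum_j\|b_j\|^2$. The expected maximum of its absolute value over $\cF_0$ is thus at most
\[
\sqrt{2\ln(2|\cF_0|)}\,\sqrt{4k/s}\le2\sqrt{2sk}.
\]
Conditioning on the $a_j$ gives the same bound for the third sum. Since $2(2+4\sqrt2)\le16$, this proves \eqref{mean}.
\end{proof}

We can now analyze one phase.

\begin{lemma}\label{phase}
Let $S\in\cD$ and $K\ge\kappa$, and let $k$ satisfy the condition of Lemma~\ref{sample} with $r=2K/L$. With probability at least $1-2q\omega$, the gap reduction procedure does not abort and $\frac12S+\cA y^+\in\cD$.
\end{lemma}

\begin{proof}
In each round we apply Lemma~\ref{sample}, conditionally on the past: part b) to Step 1, and part a) to Step 3. Suppose that none of these $2q$ events fails. We have $\ip{\Phi_S(P_t)}{F}=\ip{P_t}{\Phi_S(F)}$ and
\[
\xi_t^TD(y)^{-1}\xi_t=\ip{\Sigma_t}{F(y)}+\ip{P_t}{E(y)} .
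\]
Therefore
\begin{equation}\label{close}
\bigl|\xi_t^TD(y)^{-1}\xi_t-\ip{P_t}{\Psi(y)}\bigr|\le\delta
\qquad\text{if }\|y\|\le2K\text{ and }LZ(y)\succeq-\delta I .
\end{equation}

By \eqref{close} and Lemma~\ref{target}a), $\xi_t^TD(z^*)^{-1}\xi_t\le1+\delta$. A Schur complement then shows that $\cL_t(z^*)\succeq0$. In the variable $Ly/\delta$, the linear part of $\cL_t/\delta$ is block diagonal with blocks $\cA_S/L^2$ and $\cA_S$, so it is normalized. Lemma~\ref{inner} gives $\|y_t\|\le2K$ and $\cL_t(y_t)\succeq-\delta I$.

In particular $LZ(y_t)\succeq-\delta I$. So there is no abort, $D(y_t)\succeq(1-\delta)I$, and $\|F(y_t)\|\le2$ as Lemma~\ref{sample}a) requires. Moreover,
\[
\frac{\xi_t\xi_t^T}{1+\delta}\preceq D(y_t)+\delta I\preceq\frac{D(y_t)}{1-\delta},
\]
so $\xi_t^TD(y_t)^{-1}\xi_t\le1+3\delta$. By \eqref{close} and $\|\hat\Psi_t-\Psi(y_t)\|\le\delta$, we obtain
\[
\ip{P_t}{\hat\Psi_t}\le1+5\delta,\qquad\|\hat\Psi_t\|\le\frac2{1-\delta}+\delta\le3 .
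\]
Summing \eqref{psi} over the rounds gives
\[
\frac\delta5\,\lambda_{\max}\Bigl(\sum_t\hat\Psi_t\Bigr)\le\psi\Bigl(\frac\delta5\sum_t\hat\Psi_t\Bigr)\le\ln n+\frac{q\delta}5(1+5\delta)+\frac{9q\delta^2}{50}.
\]
By the choice of $q$, $\frac1q\sum_t\hat\Psi_t\preceq(1+7\delta)I$. Let $\bar y=\frac1q\sum_ty_t$. The inverse is operator convex and $\Phi_S$ preserves the semidefinite order, so
\[
\Psi(\bar y)\preceq\frac1q\sum_t\Psi(y_t)\preceq(1+8\delta)I=\tfrac76I .
\]
Since $LZ(\bar y)\succeq-\delta I$ and $y^+=3L\bar y$, Lemma~\ref{target}b) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Any output is strictly feasible, by the test in Step 4 and \eqref{recover}.

\emph{Success of a trial.} Let $K\ge\kappa$ and $\omega=1/(20Jq)$. On the event of Lemma~\ref{start} we have $S_0\succeq\cA z^*$, so $S_0\in\cD$. By Lemma~\ref{phase}, with probability at least $0.85-2Jq\omega=3/4$ this event occurs and \eqref{invariant} holds for all $j\le J$. In that case \eqref{dominate} gives $\cA z^*\preceq KS_J$, and hence
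\[
2^{-J}S_0\preceq2^{-J}\cdot20C_1^2n^9K^3S_J\preceq\tfrac12S_J .
\]
So $\cA z_J=S_J-2^{-J}S_0\succ0$, and the method stops.

\emph{Number of calls.} Let $\ell_K=\ln(3nK)$. A trial has at most $Jq=O(\ell_K^2)$ rounds. Since $\ln^2(20Jq)=O(\ell_K^{1/2})$, sampling takes $2k=O(K\ell_K/L+\ell_K^4)$ calls per round. Step 2 of the procedure uses Lemma~\ref{inner} with $N=2n^2+n$ and $R=48LK$. This takes $O(K\ell_K^{1/2})$ calls in the gradient version. In the subspace version it takes $O(K^{4/5}\ell_K^{7/3})$ calls, and there $K/L=K^{4/5}$ as well. A trial of the two versions therefore costs
\[
O(K\ell_K^3+\ell_K^6)\qquad\text{and}\qquad O(K^{4/5}\ell_K^5+\ell_K^6)
\]
calls, respectively.

Let $K_0$ be the least power of two with $K_0\ge\kappa$. The $O(\ell)$ trials with $K\le K_0$ together stay within the stated bounds. The trial with $K=2^iK_0$ is reached with probability at most $4^{-i}$, and its cost bound is at most $2^i(1+i)^6$ times that for $K_0$. Summing over $i$ proves both bounds and almost sure termination.

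\emph{Cost per call in the gradient version.} The samples are processed one at a time. It remains to compute the gradient of the function $f$ of Section~\ref{sec:inner} without forming $\cL_t(y)$.

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $Z(y)$, and put $w_{1i}=\Sigma_t^{1/2}v_i$ and $w_{2i}=P_t^{1/2}v_i$. Let $\zeta_{bi}$ be the vector $w_{bi}\otimes v_i$ placed in block $b\in\{1,2\}$. The nonzero $\zeta_{bi}$ are orthogonal eigenvectors of $D(y)$, and their sum is $\xi_t$. Their span is invariant under $D(y)$ and under $D(y)-\xi_t\xi_t^T/(1+\delta)$, and these two matrices agree on its orthogonal complement.

So the required exponential differs from the corresponding exponential of $D(y)$ by a linear combination of the matrices $\zeta_{bi}\zeta_{b'j}^T$. Its coefficients come from an eigendecomposition of order at most $2n$. Only the terms with $b=b'$ enter the gradient. The adjoint of $Z\mapsto I_n\otimes Z$ sends such a term to $\ip{w_{bi}}{w_{bj}}v_iv_j^T$, and it sends $I_n\otimes X$ to $nX$. Thus the argument of $\cA^*$ is obtained in $O(n^3)$ operations with $O(n^2)$ storage.
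\end{proof}

\section{A special case: deterministic algorithms}

The conic perceptron \cite{BFV} is deterministic and needs $O(\rho^{-2})$ calls, which is $O(\kappa^2)$ by Lemma~\ref{cond}c). We show that no deterministic method has a better bound in terms of $\kappa$, even if it is allowed polylogarithmic factors in $m$, $n$ and $M\mu$. The proof uses a resisting oracle in the manner of \cite{NY}, built on a chain of differences as in \cite{KS}. The added difficulty is that a query $Y$ may have full rank.

\begin{theorem}\label{lower}
For every $T\ge1$ there are $m=O(T)$ and $n=O(T^6)$ with the following property. For every deterministic method that makes $T$ calls, there is an operator satisfying Assumption~\ref{ass}, with $\kappa\le6\sqrt{T+2}$ and $M\mu=O(T^3)$, for which the output $z$ does not satisfy $\cA z\succ0$.
\end{theorem}

\begin{proof}
Let $p=T+1$, $\tau=1/(4p^2)$, $\theta=\tau/(24p)$, $m=2p+1$ and $n=p^3/\theta+3p+1$. Denote the queries by $(z_t,Y_t)$, and regard the output as a last query $(z_p,0)$. We construct $\cA z=\sum_{t=0}^p\ip{u_t}{z}W_t$ with orthonormal $u_t$.

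\emph{Construction.} Choose unit vectors $u_0\in\R^m$ and $v_0\in\R^n$. Put $W_0=\tau I-v_0v_0^T/(2p)$, $E_0=\R^n$ and $\cY_0=\{0\}$.

At query $t$, let $\cY_t=\mathrm{span}\{Y_1,\dots,Y_t\}$, and take an Auerbach basis of $\cY_t$ for the trace norm. Its members have trace norm one, and the coordinates of any $Y\in\cY_t$ are at most $\|Y\|_1$ in absolute value. Each member has at most $p/\theta$ eigenvalues of absolute value above $\theta/p$. Let $E_t$ consist of the vectors in $E_{t-1}$ that are orthogonal to all the corresponding eigenvectors. Then $\dim E_t\ge3p+1$, and
\begin{equation}\label{hidden}
|w^TYw|\le\theta\|Y\|_1\|w\|^2\qquad\text{for }w\in E_t,\ Y\in\cY_t .
\end{equation}

Choose orthonormal $v_t,a_t,b_t\in E_t$, orthogonal to all earlier $v_s,a_s,b_s$; for $t=p$ take $v_p=0$ instead. Put
\[
w_t=v_{t-1}-v_t\in E_{t-1},\qquad X_t=w_tw_t^T+\tfrac\tau4(a_ta_t^T-b_tb_t^T).
\]
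By \eqref{hidden}, $|\ip{X_t}{Y}|\le3\theta\|Y\|_1$ on $\cY_{t-1}$. The Hahn--Banach theorem gives $N_t\in\cS^n$ with $\|N_t\|\le3\theta=\tau/(8p)$ such that $W_t=X_t-N_t$ is orthogonal to $\cY_{t-1}$.

Choose a unit vector $u_t$ orthogonal to $u_0,\dots,u_{t-1},z_1,\dots,z_t$, and answer the query using the terms of index at most $t$. For $s>t$ we will have $u_s\perp z_t$ and $W_s\perp Y_t$, so the answer agrees with the final operator.

\emph{The output fails.} We have $\cA z_p=\sum_{t<p}c_tW_t$ for some numbers $c_t$. Suppose that this matrix is positive definite, and let $\bar c=\max_{1\le t<p}|c_t|$. Then $\|\sum_{1\le t<p}c_tN_t\|\le\tau\bar c/8$. Testing with $a_t$ or $b_t$ at a maximizing index gives
\[
0<\tau(c_0-\bar c/4+\bar c/8)=\tau(c_0-\bar c/8).
\]
The vector $v_0+\dots+v_{p-1}$ has squared norm $p$ and is orthogonal to $w_t,a_t,b_t$ for $1\le t<p$. Testing with it gives
\[
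0<c_0\Bigl(p\tau-\frac1{2p}\Bigr)+\frac{p\tau\bar c}8=p\tau(\bar c/8-c_0).
\]
These two inequalities contradict each other.

\emph{The condition numbers.} Let $H=\sum_{t=1}^pw_tw_t^T\preceq4I$, $S=H+\tau I$ and $d=\sum_{t=0}^pu_t$. Since $v_0=\sum_tw_t$, we have $v_0v_0^T\preceq pH$. Hence
\[
\cA d\succeq\tfrac12H+\bigl(\tau-\tfrac\tau4-\tfrac\tau8\bigr)I\succeq\tfrac12S\succ0 .
\]
We bound $\nu(\cA_S)$ by the triangle inequality. The term $W_0$ contributes at most $1$, because $\pm W_0\preceq S$. The vectors $\tilde w_t=S^{-1/2}w_t$ satisfy $\sum_t\tilde w_t\tilde w_t^T\preceq I$. So $\sum_t(\tilde w_t\tilde w_t^T)^2\preceq I$, and the terms $w_tw_t^T$ contribute at most $1$. The remaining terms have $\nu\le\tau/4+\tau/8$ before scaling. Since $S\succeq\tau I$, they contribute at most $3/8$.

Thus $3S\in\cD$ and $\cA(6d)\in\cD$, so $\kappa\le6\sqrt{p+1}$. Finally, $\mu\le2\sqrt{p+1}/\tau$, and $\|A_i\|\le3\|S\|\le15$ by \eqref{dominate}. So $M\mu=O(p^3)$.
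\end{proof}

Take $B=-I$ in these instances. Any $x$ with $\lambda_{\max}(\cA x-B)<1$ has $\cA(-x)\succ0$. So every deterministic method needs more than $T$ calls on one of them even to reach this accuracy. The two versions of the self-scaling method solve all of them exactly, with $\tilde O(T^{1/2})$ and $\tilde O(T^{2/5})$ expected calls.

\section{Conclusions}

Under the assumption of \cite{DL}, and at the same cost per iteration, the bound $O(M\mu\log(1/\epsilon))$ can be replaced by $\tilde O(\kappa)$, where $\kappa\le M\mu$ is essentially a property of the feasible set. The method needs no problem parameters and returns an exact solution. If only calls are counted, $\tilde O(\kappa^{4/5})$ suffice, while the deterministic complexity is $\Theta(\kappa^2)$.

These results have three limits. First, the subspace version solves its subproblems exactly, and we claim no gain in arithmetic cost for it. Second, our bounds are not the smallest on every instance. The smoothing bound can be better for a favorably written LMI, $\rho^{-2}$ can be smaller than $\kappa^{4/5}$, and \cite{KOS} is better for normalized linear inequalities. Interleaving the methods attains the minimum of the bounds up to a constant factor. Third, we do not know whether the exponent $4/5$ is optimal for randomized methods.

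\end{document}
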